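# A Short Proof of Dorn's Duality Theorem for Convex Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

A self-contained proof is given of Dorn's duality theorem for minimizing a differentiable convex function under linear constraints. The direct part is one induction on the number of constraints. The converse, under Dorn's assumption that the gradient has a differentiable right inverse, follows by comparing two functions that touch at a point. Only elementary calculus and linear algebra are used.

## Table of Contents

1. Introduction
2. Notation
3. Convex Functions
4. Multipliers for Linear Constraints
5. The Convex Program and Its Dual
6. The Duality Theorem
7. Remarks
8. Example

Bibliography

## 1. Introduction.

In [1], Dorn carried the duality of linear programming over to convex programs with linear constraints. He proved each direction by linearizing at the optimum, estimating the error, and applying the linear duality theorem. Wolfe [2] obtained the direct part from the Kuhn–Tucker conditions, and converse theorems for nonlinear constraints followed [3, 4, 5]. The shortest route known to us uses Farkas' lemma for the direct part and the differentiation of a dual or conjugate function [6, 7] for the converse.

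The proof below dispenses with linear programming duality, Farkas' lemma, separation, compactness and the theory of conjugate functions. It adapts two earlier ideas. One is the case distinction in Bartl's inductive proof of Farkas' lemma [8] (see also [9, Section 4]), applied here directly to the convex program. The other is the tangency argument behind the envelope theorem [10, Theorem 1]. Section 7 lists the steps that are saved.

## 2. Notation.

Vectors are columns, a prime marks a transpose, and inequalities between vectors hold componentwise. A *direction* of an affine subspace $V\subseteq\mathbb R^n$ is a difference of two points of $V$.

## 3. Convex Functions.

**Lemma 1.** Let $\psi$ be convex and differentiable on $\mathbb R^n$, and let $V$ be an affine subspace. A point $x\in V$ minimizes $\psi$ on $V$ if and only if $d'\nabla\psi(x)=0$ for every direction $d$ of $V$.

**Proof.** At a minimum, the derivative along each line in $V$ vanishes. Conversely, for $z\in V$ and $0<t\le1$, convexity gives

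$$\psi(z)-\psi(x)\ \ge\ \frac{\psi(x+t[z-x])-\psi(x)}{t},$$

and the right side tends to $(z-x)'\nabla\psi(x)=0$ as $t\to0$. ∎

## 4. Multipliers for Linear Constraints.

The statement of the next lemma is classical [7, Section 28]. It is proved here by observing that each constraint can either be deleted or be made an equation.

**Lemma 2.** Let $\phi$ be convex and differentiable on $\mathbb R^n$, let $V$ be an affine subspace, and let $c_1,\dots,c_k$ be affine functions. Suppose that $x_0$ minimizes $\phi$ on $V$ subject to $c_1\ge0,\dots,c_k\ge0$. Then there are numbers $w_1,\dots,w_k\ge0$ such that $\psi=\phi-\sum_{i=1}^k w_ic_i$ satisfies

$$\psi(x)\ \ge\ \psi(x_0)=\phi(x_0)\qquad\text{for all }x\in V. \tag{4.1}$$

**Proof.** We use induction on $k$, for all $V$ at once. The case $k=0$ is the hypothesis. If $x_0$ remains a minimizer when the last constraint is deleted, take $w_k=0$ and apply the induction hypothesis.

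Otherwise some $z\in V$ satisfies the first $k-1$ constraints and has $\phi(z)<\phi(x_0)$. By convexity, every point of the half-open segment $(x_0,z]$ has these properties, and so must violate the last constraint. Since $c_k(x_0)\ge0$, it follows that

$$c_k(z)<0=c_k(x_0). \tag{4.2}$$

Thus $H=\{x\in V: c_k(x)=0\}$ is a hyperplane of $V$ that contains $x_0$ but not $z$. On $H$, the point $x_0$ minimizes $\phi$ subject to the first $k-1$ constraints. The induction hypothesis gives $w_1,\dots,w_{k-1}\ge0$ for which (4.1) holds on $H$. It holds there for every real $w_k$, because $c_k$ vanishes on $H$.

By (4.2), $c_k$ has nonzero slope along $z-x_0$. We may therefore choose $w_k$ so that

$$(z-x_0)'\nabla\psi(x_0)=0 .$$

By Lemma 1, $\nabla\psi(x_0)$ is also orthogonal to the directions of $H$. Together with $z-x_0$, these span the directions of $V$, so Lemma 1 gives (4.1) on all of $V$. Finally, (4.1) at $x=z$ yields

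$$w_kc_k(z)\ \le\ \phi(z)-\phi(x_0)-\sum_{i<k}w_ic_i(z)\ <\ 0,$$

and hence $w_k>0$. ∎

## 5. The Convex Program and Its Dual.

Let $f$ be convex and differentiable on $\mathbb R^n$. Let $A$ be an $m\times n$ matrix, $b\in\mathbb R^m$ and $p\in\mathbb R^n$. The two programs of [1] are as follows.

**Problem I.** Minimize $\phi(x)=f(x)+p'x$ subject to $Ax\ge b$ and $x\ge0$.

**Problem II.** Maximize $g(u,v)=f(u)-u'\nabla f(u)+b'v$ subject to $A'v-\nabla f(u)\le p$ and $v\ge0$.

Write the constraints of Problem I as $c(x)\ge0$, where $c(x)=(Ax-b,\ x)$. For $w=(v,s)\in\mathbb R^m\times\mathbb R^n$, put

$$L(x,w)=\phi(x)-w'c(x)=f(x)-x'(A'v+s-p)+b'v .$$

By Lemma 1, $u$ minimizes $L(\cdot,w)$ on $\mathbb R^n$ exactly when

$$\nabla f(u)=A'v+s-p, \tag{5.1}$$

and in that case $L(u,w)=g(u,v)$. Equation (5.1) says that $s$ is the slack in the first constraint of Problem II. That problem can therefore be written

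$$\text{maximize } L(u,w)\quad\text{subject to}\quad w\ge0,\quad u\text{ minimizes }L(\cdot,w). \tag{5.2}$$

If $x$ is feasible for Problem I, and $(u,v)$ is feasible for Problem II with slack $s$, then

$$g(u,v)=L(u,w)\le L(x,w)\le\phi(x). \tag{5.3}$$

So feasible points of the two problems with equal objective values are both optimal.

## 6. The Duality Theorem.

**Theorem (Dorn).** Let $f$ be convex and differentiable on $\mathbb R^n$.

(i) If $x_0$ solves Problem I, then $(x_0,v_0)$ solves Problem II for some $v_0$.

(ii) Assume, as in [1], that there is a differentiable map $h$ with $\nabla f(h(y))=y$ for all $y\in\mathbb R^n$. If $(u_0,v_0)$ solves Problem II, then $u_0$ solves Problem I.

In both cases the two optimal values are equal.

**Proof.** (i) Lemma 2, with $V=\mathbb R^n$, gives $w_0=(v_0,s_0)\ge0$ such that $x_0$ minimizes $L(\cdot,w_0)$ and $L(x_0,w_0)=\phi(x_0)$. By (5.2), $(x_0,v_0)$ is feasible for Problem II with value $\phi(x_0)$. By (5.3), it is optimal.

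(ii) Let $s_0$ be the slack of $(u_0,v_0)$, and put $w_0=(v_0,s_0)$. By (5.1), for every $w=(v,s)$, whatever its signs,

$$G(w):=\min_x L(x,w)=L\big(h(A'v+s-p),\,w\big).$$

Thus $G$ is differentiable, being a composite of differentiable maps. The function $w\mapsto L(u_0,w)-G(w)$ is nonnegative everywhere and vanishes at $w_0$. Its gradient there is zero, that is,

$$\nabla G(w_0)=-c(u_0). \tag{6.1}$$

By (5.2), $w_0$ maximizes $G$ over $w\ge0$. Increasing a coordinate of $w_0$ cannot increase $G$, so (6.1) gives $c(u_0)\ge0$. The function $t\mapsto G(tw_0)$, $t>0$, has a maximum at $t=1$, so (6.1) also gives $w_0'c(u_0)=0$. Hence $u_0$ is feasible for Problem I, and

$$\phi(u_0)=L(u_0,w_0)=g(u_0,v_0).$$

By (5.3), it is optimal. ∎

## 7. Remarks.

**Comparison with other proofs.** The usual proof of (i) selects the active constraints, passes to a homogeneous linear system, and applies Farkas' lemma. That lemma needs its own proof, for instance by closedness of a cone and projection [11], or by induction with a substitution in every linear form [8]. Penalty proofs of multiplier rules, such as [12], use compactness and limits of approximate multipliers instead.

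Lemma 2 replaces the whole chain by one induction, of about the length of that in [8] alone. Restriction to $H$ takes the place of the substitution. The passage from $H$ to $V$ is a differentiable form of the one-dimensional step in the Hahn–Banach theorem. Some argument of this strength is unavoidable, since (i) with $f=0$ is linear programming duality.

For (ii), the route through dual or conjugate functions first shows that the minimizer of $L(\cdot,w)$ is unique, and then proves a formula for the gradient of the minimum. Here differentiability comes from the chain rule, and tangency gives (6.1) at the prescribed point $u_0$. Strict convexity never has to be established. Nor does the identity $h(\nabla f(u_0))=u_0$, which the mean value step in [1] uses tacitly. We have not met this arrangement of the proof elsewhere, though its ingredients are known.

**The assumption in (ii).** The assumption cannot simply be omitted: when $f=0$, the variable $u$ in Problem II is arbitrary. It suffices, however, that $h$ be defined near $y_0=\nabla f(u_0)$ and continuous at $y_0$. Indeed, put $U(w)=h(A'v+s-p)$ for $w$ near $w_0$. The minimizing properties of $U(w)$ and $U(w_0)$ give

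$$-(w-w_0)'c(U(w))\ \le\ G(w)-G(w_0)\ \le\ -(w-w_0)'c(U(w_0)).$$

So $G$ is differentiable at $w_0$, and the rest of the proof uses $G$ only near that point.

**Other constraints and domains.** The other three forms tabulated in [1, Section 7] have the same proof. If $x\ge0$ is absent, omit $s$ and the corresponding components of $c$; the first dual constraint becomes an equation. If $Ax=b$ is required, write it as two inequalities; $v$ becomes a difference of nonnegative vectors and is unrestricted.

The proof also applies when $f$ is given only on an open convex set, with $x$, $u$ and all minimizations restricted to that set. For (ii) one then uses the local assumption just stated.

## 8. Example.

The example in [1] has $f(x)=-\log x_1-\log x_2$ on the open positive quadrant, $p=0$, and

$$c(x)=(2-x_1-x_2,\ x_1,\ x_2).$$

It is covered by the last two remarks, and its solution is $x_0=(1,1)$.

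The induction of Lemma 2 deletes $c_3$ and $c_2$. It cannot delete $c_1$, as $z=(2,2)$ shows. The slope of $f-vc_1$ at $x_0$ along $z-x_0$ is $-2+2v$, so $v_0=1$.

For the converse, $h(y)=(-1/y_1,\,-1/y_2)$ on the open negative quadrant, and

$$G(v,s)=\log(v-s_1)+\log(v-s_2)+2-2v\qquad(v>s_1,\ v>s_2).$$

The maximum of $G$ for $s\ge0$ is $0$, attained at $w_0=(1,0,0)$. There $\nabla G=(0,-1,-1)$, so (6.1) recovers $u_0=(1,1)$, with $\phi(u_0)=0$.

## Bibliography

1. Dorn, W. S., A Duality Theorem for Convex Programs, AEC Report NYO-2878, New York University (1959); IBM J. Res. Develop. 4 (1960), 407–413.
2. Wolfe, P., A Duality Theorem for Non-Linear Programming, Quart. Appl. Math. 19 (1961), 239–244.
3. Hanson, M. A., A Duality Theorem in Non-Linear Programming with Non-Linear Constraints, Austral. J. Statist. 3 (1961), 64–72.
4. Huard, P., Dual Programs, IBM J. Res. Develop. 6 (1962), 137–139.
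5. Mangasarian, O. L., Duality in Nonlinear Programming, Quart. Appl. Math. 20 (1962), 300–302; correction, 21 (1963), 252.
6. Falk, J. E., Lagrange Multipliers and Nonlinear Programming, J. Math. Anal. Appl. 19 (1967), 141–159.
7. Rockafellar, R. T., Convex Analysis, Princeton University Press (1970).
8. Bartl, D., A Very Short Algebraic Proof of the Farkas Lemma, Math. Methods Oper. Res. 75 (2012), 101–104.
9. Dvorak, M., Kolmogorov, V., Duality Theory in Linear Optimization and Its Extensions: Formally Verified, arXiv:2409.08119.
10. Milgrom, P., Segal, I., Envelope Theorems for Arbitrary Choice Sets, Econometrica 70 (2002), 583–601.
11. Kager, W., A Short Simple Proof of Closedness of Convex Cones and Farkas' Lemma, arXiv:2208.11678.
12. Haeser, G., Oliveira dos Santos, D., A Simple Proof of Existence of Lagrange Multipliers, arXiv:2402.05335.
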